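# Interference Channels with Half-Duplex Cooperation Can Require Exponentially Many Modes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The number of listen/transmit modes needed to approach capacity is studied for Gaussian interference channels with in-band half-duplex cooperation. For one flow aided by $N$ half-duplex relays, $N+1$ modes are known to achieve the capacity within a constant. We show that no polynomial bound holds for two flows.

Our main result is a family of two-user channels in which every code that attains the sum degrees of freedom uses at least $2^k$ modes, while $2^{k+1}$ modes suffice. The channels have multi-antenna terminals and $N=18k+4$ single-antenna helpers without messages of their own. The bound holds for all nonzero gains on a fixed directed topology, for arbitrary codes, and for adaptive schedules. Exponential bounds also hold with single-antenna terminals, given either more users or some very strong links. We then consider a cognitive version, in which two primary users keep their full degrees of freedom. The secondary's degrees of freedom are characterized as a function of the number of modes, up to a factor of four in that number. They are $O(1/N)$ with polynomially many modes and exceed $1/4$ when the number is unrestricted.

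## I. Introduction

A wireless node that overhears an interfering transmission can help to remove it. If the node is half-duplex, it must divide its time between overhearing and helping. A code therefore comes with a schedule, which specifies the set of nodes that listen in each time slot. This set is called the *mode*, and $N$ half-duplex nodes have $2^N$ modes.

Wu, Prabhakaran, Viswanath and Wang [1] studied the interference channel with two cooperating half-duplex sources. They characterized the symmetric sum capacity, and the rate of a cognitive secondary user, within a constant. Their scheme has three modes. Two of them set up bit-pipes, and the third is operated as a *virtual channel* equipped with those pipes. The full-duplex counterpart is treated in [2], and further results on unidirectional half-duplex cooperation appear in [3].

In this paper we ask how far such short schedules can be carried when more half-duplex nodes cooperate. For a single flow the answer is favorable. Three modes suffice for the two-relay diamond network [4]. It was conjectured in [5] that $N+1$ modes suffice for diamond networks with $N$ relays. Cardone, Tuninetti and Knopp [6] proved this for all Gaussian relay networks, including those with multi-antenna nodes, with a gap that depends only on the number of antennas. To our knowledge, no superpolynomial lower bound was known for any number of flows.

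We give such bounds in two scenarios. Both extend the model of [1] by half-duplex nodes that have no traffic of their own.

- In the first scenario there are two users, and the objective is the sum rate. A constant gap to capacity requires $2^{\Omega(N)}$ modes, which is the largest possible order of the exponent. It follows that the reduction to a virtual channel cannot give a constant gap in general, however many modes are used to set up the bit-pipes.
- In the second scenario a secondary user joins two primary users, who may not lose any degrees of freedom. Four modes serve the primaries. A restriction to polynomially many modes nevertheless costs the secondary a factor of order $N$.

The construction rests on interference neutralization [7]. Suppose that an interfering signal is overheard in a set of slots $A$ and must be canceled one hop later in a set of slots $B$. The relays that carry the interfering signal must then move the content of $A$ to $B$. We impose many such requirements on the same relays. Together they force the distribution of the mode to be invariant under a prescribed permutation, and two permutations are enough to generate exponentially large orbits.

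Several ingredients come from earlier work. Pairs of alternating relays were used in [8] to forward a stream without interruption. Grouping many streams into two flows is in the spirit of [9]. Invariance constraints also underlie the exponential sub-packetization bounds for storage codes [10], [11]. Those bounds concern the block length, which is unrestricted here. To keep the errors in our converse from growing exponentially, we use an argument of Razborov [12] on submodular functions.

As in [1], we first work with the linear deterministic model (LDM) of [13] and then pass to the Gaussian model. Section II states the problems and Section III the results. Section IV describes the channels and the coding scheme. Sections V and VI prove the invariance property. Sections VII and VIII apply it to the two scenarios.

## II. Problem Statement

### A. The Two-User Case

Source $i\in\{1,2\}$ has a message $W_i$ for destination $i$. The messages are independent and uniform. There are also $N$ single-antenna half-duplex *helpers*. In our channels no link enters a source, and destinations only receive.

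The topology is a directed graph on the antennas. Each link $x\to v$ has a fixed nonzero complex gain $h_{xv}$, known to all nodes. In slot $t=1,\dots,n$, the signal arriving at antenna $v$ is
$$
Y_{v,t}=\sqrt{\mathsf{SNR}}\sum_{x\to v}h_{xv}X_{x,t}+Z_{v,t}.
$$
The noises are i.i.d. $\mathcal{CN}(0,1)$, and every transmit antenna has average power at most one. Logarithms are to base 2.

In each slot, helper $v$ either listens or transmits. If it listens, it observes $Y_{v,t}$ and has $X_{v,t}=0$. If it transmits, it observes nothing. Both its choice and its input may be arbitrary functions of its past observations. All nodes may use randomness independent of the messages and the noise.

The *mode* of a slot is the set of listening helpers. A code *uses at most $M$ modes* if, with probability one, the modes of all its slots lie in some fixed set of size $M$. This set may be chosen for the given gains and $\mathsf{SNR}$.

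Let $\mathscr C_M$ be the set of rate tuples achievable by such codes with vanishing error probability. Let $\mathscr D_M$ be the set of limits of $(R_1,R_2)/\log\mathsf{SNR}$, with $(R_1,R_2)\in\mathscr C_M$, along sequences $\mathsf{SNR}\to\infty$. The sum degrees of freedom (DoF) with $M$ modes are
$$
d_{\rm sum}(M)=\sup\{d_1+d_2:(d_1,d_2)\in\mathscr D_M\}.
$$
We write $M=\infty$ when there is no restriction. The same definitions apply to any number of users.

In the LDM, the inputs lie in $\mathbb F_2^q$ and $Y_{v,t}=\bigoplus_{x\to v}X_{x,t}$. The integer $q$ takes the place of $\log\mathsf{SNR}$.

### B. The Cognitive Case

Users 1 and 2 are now primary, and a single-antenna secondary user 3 is added. Let $D_i$ be the largest DoF that primary $i$ can obtain with any code.

**Definition 1.** The cognitive DoF with $M$ modes are
$$
d_{\rm cog}(M)=\sup\{d_3:(D_1,D_2,d_3)\in\mathscr D_M\}.
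$$

This is the DoF counterpart of the $R_0$-capacity of [1]. An upper bound on $d_{\rm cog}(M)$ applies for every constant back-off $R_0$ of the primaries.

## III. Results

Theorems 1 and 2 hold in the Gaussian model for every choice of nonzero gains. They also hold in the LDM.

### A. The Two-User Case

**Theorem 1.** *For every $k\ge4$ there is a two-user topology with $N=18k+4$ helpers such that $d_{\rm sum}(M)=3k+2$ for all $M\ge2^{k+1}$, while for $M<2^k$,*
$$
d_{\rm sum}(M)\le 3k+2-\frac{1-M2^{-k}}{250k^2}.
$$
*The source and destination of user 1 have $k+2$ antennas each, and those of user 2 have $2k$ each.*

Thus, with fewer than $2^k$ modes, the gap to the sum capacity grows in proportion to $\log\mathsf{SNR}$. The theorem also shows that guaranteeing a fraction $1-\delta$ of the sum DoF on all channels requires $2^{\Omega(\delta^{-1/3})}$ modes.

Multiple antennas can be avoided in two ways.

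**Corollary 1.** *For every $k\ge 4$, the following Gaussian channels exist with one antenna at every node.*

1. *A channel with $5k+2$ users and $18k+4$ helpers for which both conclusions of Theorem 1 hold.*
2. *A channel with two users and $28k+8$ helpers for which $d_{\rm sum}(2^{k-1})\le d_{\rm sum}(\infty)-1/(1000k^2)$. Here the links that leave the sources or enter the destinations have signal-to-noise ratio $\mathsf{SNR}^\beta$, with $\beta=2000k^2(3k+2)^2$.*

Consider next the following extension of the architecture of [1]. A *virtual-channel scheme with $m$ joint modes* uses $m$ modes in an arbitrary way. In each of the other modes it runs a separate channel code, which provides bit-pipes between ordered pairs of nodes. The rest of the scheme uses these other modes only through the total rates of the pipes. The scheme of [1] has $m=1$.

**Corollary 2.** *On the Gaussian channel of Theorem 1, every virtual-channel scheme with $m\le2^{k-1}-(N+4)^2$ joint modes loses at least $1/(500k^2)$ sum DoF.*

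The loss in Theorem 1 is a small fraction of the sum DoF. We do not know whether a restriction to polynomially many modes can cost a constant fraction of it. For a secondary user, however, the loss can be large.

### B. The Cognitive Case

For $M\ge1$, define
$$
\phi_k(M)=\max\left\{\frac{w(k-w)}{k(k-1)}:\ w\in\{0,\dots,k\},\ \binom kw\le M\right\}.
$$

**Theorem 2.** *For every $k\ge4$ there is a cognitive topology with $N=18k+4$ helpers, and with primary antennas as in Theorem 1, such that $D_1=k+2$, $D_2=2k$ and*
$$
\phi_k(M/4)\le d_{\rm cog}(M)\le\phi_k(M)\qquad\text{for all }M\ge4.
$$

In particular, $d_{\rm cog}(\infty)>1/4$, whereas $d_{\rm cog}(k^c)\le c/k$ for fixed $c>0$ and large $k$. Between these extremes, let $M=2^{kH_2(x)}$, where $H_2$ is the binary entropy function and $0<x\le1/2$. Then $d_{\rm cog}(M)\to x(1-x)$ as $k\to\infty$.

## IV. Achievability

### A. The Channel

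Let $\Lambda=\{\pm1,\dots,\pm k\}$. The topology is specified by two permutations $g_1,g_2$ of $\Lambda$ such that
$$
g_i(-\ell)=-g_i(\ell)\quad\text{and}\quad g_i(\ell)\ne\ell\qquad\text{for all }\ell\in\Lambda. \tag{1}
$$

The channel consists of $5k+2$ *streams*. Each has an *input*, which is an antenna of its user's source, and an *output*, which is an antenna of its user's destination.

- User 1 has $k$ *reference streams*. In stream $j$, helpers $r_j$ and $r_{-j}$ hear the input, and the output hears both of them.
- User 1 has two *interfering streams*. In stream $i$, helpers $c_i^+$ and $c_i^-$ hear the input, and the output hears both of them.
- User 2 has $4k$ *test streams*, indexed by $a=(i,\ell)\in\{1,2\}\times\Lambda$. Helper $u_a$ hears the input. Helpers $b_a^+$ and $b_a^-$ hear $u_a$. Helper $v_a$ hears both $b_a^+$ and $b_a^-$. The output hears $v_a$.

This gives $2k+4+16k$ helpers. For each $a=(i,\ell)$ we add the following cross links, shown in Fig. 1.

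- Helper $u_a$ hears the input of interfering stream $i$, and $v_a$ hears both $c_i^+$ and $c_i^-$.
- Helper $r_\ell$ hears $u_a$, and $r_{g_i(\ell)}$ hears $v_a$.

There are no other links.

```
 interfering stream i:      input ----------------> c+, c- ---> output
                              |                       |
                              v                       v
 test stream a:  input --->  u_a ---> b+, b- ----->  v_a -----> output
                              |                       |
                              v                       v
                             r_l                  r_{g_i(l)}
```
*Fig. 1. The test stream $a=(i,\ell)$ and its cross links.*

We give $u_a$ the *label* $\ell$ and $v_a$ the label $g_i(\ell)$. Thus $r_\ell$ hears its own input and the four helpers labeled $\ell$. By (1), these four belong to four different test streams.

In the cognitive case, source 3 is heard only by destination 3. That destination also hears $r_1$ and $r_{-2}$.

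For $s\in\{\pm1\}^k$ we put $s_{-j}=-s_j$, and we define $s\circ g$ by $(s\circ g)_\ell=s_{g(\ell)}$.

**Proposition 1.** *Let $\Omega\subseteq\{\pm1\}^k$ be nonempty and closed under $s\mapsto-s$, $s\mapsto s\circ g_1$ and $s\mapsto s\circ g_2$. Then a fixed schedule with $2|\Omega|$ modes achieves $(d_1,d_2)=(k+2,2k)$. In the cognitive case it also achieves $d_3$ equal to the fraction of $s\in\Omega$ with $s_1=1$ and $s_2=-1$.*

The next two subsections give the proof.

### B. Coding Scheme for the LDM

Time is divided into frames of $2|\Omega|$ slots, indexed by $(s,z)\in\Omega\times\{+,-\}$. In slot $(s,z)$, helper $r_\ell$ and the helpers labeled $\ell$ listen exactly when $s_\ell=1$. The helpers $c_i^z,b_a^z$ listen, and the helpers $c_i^{-z},b_a^{-z}$ transmit. We follow the symbols that enter in slot $(s,z)$ of frame $f$.

*Reference stream $j$.* The input sends a fresh symbol in every slot. It is heard by the helper $r_\ell$, $\ell=\pm j$, that has $s_\ell=1$. The helpers labeled $\ell$ are listening, so there is no interference. Helper $r_\ell$ forwards the symbol in slot $(-s,z)$ of frame $f+1$, when $r_{-\ell}$ is silent.

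*Interfering stream $i$.* The input sends a fresh symbol $x$ in every slot. Helper $c_i^z$ forwards it in slot $(s',-z)$ of frame $f+2$, where $s'=s\circ g_i^{-1}$.

*Test stream $a=(i,\ell)$.* The input sends a fresh symbol $y$ whenever $s_\ell=1$. Helper $u_a$ hears $y\oplus x$ and forwards it in slot $(-s,z)$ of frame $f+1$. Helper $b_a^z$ hears this and forwards it in slot $(s',-z)$ of frame $f+2$. Since $s'_{g_i(\ell)}=s_\ell=1$, helper $v_a$ listens in that slot. It receives $(y\oplus x)\oplus x=y$, which it forwards in slot $(-s',-z)$ of frame $f+3$.

Each stream of user 1 carries one symbol per slot, and each test stream carries one symbol per two slots. The three frames of delay are negligible over many frames. The secondary uses the slots with $s_1=1$ and $s_2=-1$, in which both $r_1$ and $r_{-2}$ are silent.

### C. Coding Scheme for the Gaussian Model

We keep the same schedule and use Gaussian codebooks. Helper $v$ forwards an observation $Y$ as $\alpha_vY/\sqrt{\mathsf{SNR}}$, where $\alpha_v\ne0$ does not depend on $\mathsf{SNR}\ge1$.

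The symbol $x$ reaches $v_a$ along two paths, one through $c_i^z$ and one through $u_a$ and $b_a^z$. All gains are nonzero, so exactly one value of $\alpha_{b_a^z}$ makes the two contributions cancel. It is a fixed nonzero multiple of $\alpha_{c_i^z}/\alpha_{u_a}$.

To meet the power constraints, first choose small coefficients for the helpers $r$ and $u$. Next choose the coefficients of the helpers $c$ so small that both they and the helpers $b$ meet their constraints. Finally choose small coefficients for the helpers $v$.

Every data symbol now arrives free of interference. Its gain is a nonzero constant times $\sqrt{\mathsf{SNR}}$, and its noise is Gaussian with bounded variance, independent across the symbols of a stream. Each symbol therefore carries $\log\mathsf{SNR}-O(1)$ bits. This proves Proposition 1. ∎

## V. Converse: LDM

We show that every good code has approximately the invariance assumed in Proposition 1. We first isolate the properties of a code that the proof needs.

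### A. Entropy Profiles

For a set $A$ of modes and a signal $X$, let $X[A]$ be the part of $X$ in the slots whose mode lies in $A$. Let $L_v$ and $T_v$ be the sets of modes in which helper $v$ listens and transmits, respectively.

Fix a point of $\mathscr D_M$. Take a sequence of codes that approaches it, with $q\to\infty$ and error probability tending to zero. Let $\Gamma$ consist of the nodes' randomness and the sequence of modes. It carries at most $Nn$ bits of information about the messages.

Consider the messages and all signals restricted to single modes. These are finitely many variables. Hence, along a subsequence, the limit
$$
\mathsf H(V)=\lim\frac{H(V\mid\Gamma)}{nq}
$$
exists for every collection $V$ of them. We may also assume that the expected fraction of slots with mode in $A$ converges for every $A$. We call its limit $|A|$. This is a probability measure supported on at most $M$ modes.

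The function $\mathsf H$ satisfies all Shannon inequalities. We write $\mathsf I$ for its mutual information, and we say that $U$ *determines* $V$ if $\mathsf H(V\mid U)=0$. The channel law and Fano's inequality give the following properties.

- **(P1)** $\mathsf H(W_i)=d_i$, and the joint entropy of the messages is $\sum_id_i$.
- **(P2)** Each message determines the signals of its source. The observation $Y_v[L_v]$ of a helper determines $X_v$. The signals arriving at destination $i$ determine $W_i$.
- **(P3)** For every receiving antenna $v$ and every $A$, each of the variables $Y_v[A]$ and $X_x[A]$, $x\to v$, is determined by all the others.
- **(P4)** $\mathsf H(X_x[A])\le|A|$ and $\mathsf H(Y_v[A])\le|A|$. For a helper, $\mathsf H(X_v[L_v])=0$.

We call a pair $(\mathsf H,|\cdot|)$ with these properties a *profile*. By (P2) and (P4), every helper satisfies
$$
\mathsf H(X_v)\le\min\{|L_v|,|T_v|\}\le\tfrac12. \tag{2}
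$$

### B. Invariance of the Schedule

Assign to each mode the vector $s\in\{\pm1\}^k$ in which $s_j=1$ exactly when $r_j$ listens. Let $\mu$ be the law of $s$ under $|\cdot|$, and let $\mu^g$ be the law of $s\circ g$. We write $\|\mu-\nu\|=\max_F(\mu(F)-\nu(F))$ for the total variation distance.

**Proposition 2.** *Every profile of the channel in Section IV-A, with or without the secondary, has $d_1\le k+2$ and $d_2\le2k$. Moreover, with $\epsilon=3k+2-d_1-d_2$,*
$$
\|\mu-\mu^{g_i}\|\le250k\epsilon,\qquad i=1,2.
$$

We need the following form of Razborov's bound [12]. It is proved in the Appendix.

**Lemma 1.** *Let $\kappa$ be a nonnegative submodular function on the subsets of $\{\pm1\}^k$, with $\kappa(\emptyset)=0$ and $\kappa(F^c)=\kappa(F)$. Let $E_j=\{s:s_j=1\}$. Then $\kappa(F)\le2\sum_{j=1}^k\kappa(E_j)$ for every $F$.*

*Proof of Proposition 2.*

**Step 1: Every stream is nearly full.** Let $O_a$ be the signal at the output of stream $a$. Put $\gamma_a=1$ for the streams of user 1 and $\gamma_a=1/2$ for the test streams. By (P3), (P4) and (2), $\mathsf H(O_a)\le\gamma_a$. The outputs determine the messages, so $d_1\le k+2$ and $d_2\le2k$. Each user is therefore within $\epsilon$ of its bound.

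If $a$ belongs to user $i$, then $d_i\le\mathsf I(W_i;O_a)+\sum_{a'\neq a}\gamma_{a'}$, where the sum is over the other streams of that user. Hence
$$
\mathsf I(W_i;O_a)\ge\gamma_a-\epsilon. \tag{3}
$$

**Step 2: The two helpers of a stream of user 1 alternate.** Call them $x$ and $y$. The output has entropy at least $1-\epsilon$. It has zero entropy on $L_x\cap L_y$, and it is determined by the two observations. Therefore
$$
|L_x\cap L_y|\le\epsilon,\qquad 1-\epsilon\le|L_x|+|L_y|\le1+\epsilon,\qquad |T_x\cap T_y|\le2\epsilon. \tag{4}
$$
The two observations have joint entropy at most $1+\epsilon$. By (3), their mutual information with $W_1$ is at least $1-\epsilon$. Thus
$$
\mathsf H(Y_x[L_x],Y_y[L_y]\mid W_1)\le2\epsilon. \tag{5}
$$

**Step 3: Labeled helpers follow their reference.** Let $w\in\{u_a,v_a\}$. All signals of the interfering streams are determined by $W_1$. Following the test stream forward from $w$, we see that $W_1$ and $X_w$ determine $O_a$. By (P1) and (3),
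$$
\mathsf H(X_w)\ge\mathsf I(W_2;O_a\mid W_1)\ge\mathsf I(W_2;O_a)\ge\tfrac12-\epsilon .
$$
Together with (2), this gives
$$
\tfrac12-\epsilon\le|L_w|,\,|T_w|\le\tfrac12+\epsilon. \tag{6}
$$

Let $\ell$ be the label of $w$, and abbreviate $L_{r_\ell},T_{r_\ell}$ to $L_\ell,T_\ell$. Consider the following variables:

- the observation of $r_\ell$;
- the part $X_w[T_w\cap T_\ell]$ of the signal of $w$;
- the signals of the other three helpers labeled $\ell$;
- the outputs of the $4k-4$ test streams that contain no helper labeled $\ell$.

Given $W_1$, the first and third items determine $X_w[L_\ell]$, by (P3). With the second item, all of $X_w$ is determined. The list therefore determines every test output, and hence $W_2$. By (5) and (6),
$$
2k-\epsilon\le\mathsf H(W_2\mid W_1)\le2\epsilon+|T_w\cap T_\ell|+3\left(\tfrac12+\epsilon\right)+(2k-2).
$$
So $|T_w\cap T_\ell|\ge\frac12-6\epsilon$.

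The same argument for the label $-\ell$ gives $|T_{-\ell}|\ge\frac12-6\epsilon$. By (4), $|T_\ell|+|T_{-\ell}|\le1+\epsilon$, so $|T_\ell|\le\frac12+7\epsilon$. Consequently
$$
|L_w\triangle L_\ell|=|T_w|+|T_\ell|-2|T_w\cap T_\ell|\le20\epsilon .
$$
Let $A_\ell$ be the set of modes with $s_\ell=1$. For $j>0$ we have $A_j=L_j$, and $|A_{-j}\triangle L_{-j}|\le3\epsilon$ by (4). Thus every helper $w$ labeled $\ell$ satisfies
$$
|L_w\triangle A_\ell|\le23\epsilon. \tag{7}
$$

**Step 4: The interference must be neutralized.** Fix $i$ and write $g=g_i$. Let $X$ and $O$ be the input and output signals of interfering stream $i$. Since $X$ determines $O$,
$$
1-\epsilon\le\mathsf H(O)\le\mathsf H(X,O)=\mathsf H(X)\le1. \tag{8}
$$
Take $a=(i,\ell)$, $u=u_a$ and $v=v_a$. The observation of $v$ determines $O_a$, so (3) and (6) give
$$
\mathsf H(Y_v[L_v]\mid W_2)\le\left(\tfrac12+\epsilon\right)-\left(\tfrac12-\epsilon\right)=2\epsilon .
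$$

Now $W_2$ and $X[L_u]$ determine the observation of $u$, and hence the signals of $b_a^+$ and $b_a^-$. Suppose that we also reveal $Y_v[L_v]$, and the signal of $c_i^+$ on $T_{c_i^+}\cap T_{c_i^-}$. By the last display and (4), this costs at most $4\epsilon$.

In each mode of $L_v$, at most one signal entering $v$ is then unknown, and (P3) determines it. The signals of $c_i^+$ and $c_i^-$ on $L_v$ in turn determine $O[L_v]$. Therefore
$$
\mathsf H(O[L_v]\mid X[L_u],W_2)\le4\epsilon .
$$
Both $X$ and $O$ are determined by $W_1$, so (P1) allows us to drop $W_2$ from the conditioning. With (7), we obtain for every $\ell\in\Lambda$
$$
\mathsf H\big(X[A_\ell],O[A_{g(\ell)}]\big)\le|A_\ell\cup L_u|+4\epsilon+|A_{g(\ell)}\setminus L_v|\le|A_\ell|+50\epsilon. \tag{9}
$$

**Step 5: From single coordinates to all sets.** For $F\subseteq\{\pm1\}^k$, let $V_F$ consist of $X$ on the modes with $s\in F$ and of $O$ on the modes with $s\circ g\in F$. Define
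$$
\kappa(F)=\mathsf I(V_F;V_{F^c})=\mathsf H(V_F)+\mathsf H(V_{F^c})-\mathsf H(X,O).
$$
The variable $V_F$ is the collection of the $V_{\{s\}}$ with $s\in F$. Hence $F\mapsto\mathsf H(V_F)$ is submodular, and $\kappa$ satisfies the hypotheses of Lemma 1.

For $F=E_j$, the variables $V_F$ and $V_{F^c}$ are those in (9) with $\ell=j$ and $\ell=-j$. So, by (8),
$$
\kappa(E_j)\le1+100\epsilon-(1-\epsilon)=101\epsilon .
$$
Lemma 1 gives $\kappa(F)\le202k\epsilon$ for every $F$.

On the other hand, (8) and (P4) show that $\mathsf H(X[A])$ and $\mathsf H(O[A])$ are both at least $|A|-\epsilon$, for every $A$. Therefore
$$
\kappa(F)\ge(\mu(F)-\epsilon)+(1-\mu^g(F)-\epsilon)-1.
$$
It follows that $\mu(F)-\mu^g(F)\le(202k+2)\epsilon\le250k\epsilon$. ∎

## VI. Converse: Gaussian Model

Proposition 2 uses only the properties of a profile. It therefore applies to the Gaussian model by the next lemma. The proof rounds the signals as in the discrete superposition model [14].

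**Lemma 2.** *In the Gaussian model, every point of $\mathscr D_M$ has a profile whose measure is supported on at most $M$ modes.*

*Proof.* Constants in this proof depend only on the topology and the gains. Let $[\cdot]$ denote rounding to the nearest Gaussian integer. Choose $\theta>0$ with $\theta|h_{xv}|\ge2$ on every link, and define
$$
\bar X_{x,t}=\left[\sqrt{\mathsf{SNR}}\,X_{x,t}/\theta\right],\qquad
\bar Y_{v,t}=\sum_{x\to v}\left[\theta h_{xv}\bar X_{x,t}\right],\qquad
\tilde Z_{v,t}=Y_{v,t}-\bar Y_{v,t}.
$$
Let $W$ be the tuple of messages and $Q$ the nodes' randomness. Let $\Gamma$ consist of $Q$, the sequence of modes, and all the variables $\tilde Z_{v,t}$. Define $\mathsf H$ and $|\cdot|$ as in Section V-A, using the signals $\bar X,\bar Y$ and the normalization $n\log\mathsf{SNR}$. We verify the four properties.

*(P1).* The difference $\tilde Z_{v,t}-Z_{v,t}$ is bounded by a constant. Hence $h(\tilde Z\mid Q)\le h(Z)+O(n)$. This difference is also a function of $W$, $Q$ and the noises before slot $t$. By induction on $t$, the past values of $\tilde Z$ and of $Z$ are functions of each other given $(W,Q)$. The chain rule then gives $h(\tilde Z\mid W,Q)=h(Z)$. The sequence of modes has entropy at most $Nn$. Thus $I(W;\Gamma)=O(n)$, which implies (P1).

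*(P2).* Given $\Gamma$, each true received sample $Y_{v,t}$ is a function of $\bar Y_{v,t}$. So (P2) follows from the encoding rules and Fano's inequality.

*(P3).* Multiplication by $\theta h_{xv}$ sends distinct Gaussian integers to points at distance at least 2. Rounding moves each point by at most $1/\sqrt2$. Hence every term of $\bar Y_{v,t}$ is an injective function of the corresponding input, which gives (P3).

*(P4).* A listening helper has $\bar X_{v,t}=0$. Let $U$ be any of the signals $\bar X_x,\bar Y_v$. For $\mathsf{SNR}\ge1$ we have $\mathbb E\|U\|^2=O(n\,\mathsf{SNR})$. Consider the distribution on the Gaussian integers proportional to $e^{-|u|^2/\mathsf{SNR}}$. Its normalizing constant is at most $(1+\sqrt{\pi\,\mathsf{SNR}})^2\le8\,\mathsf{SNR}$.

The set of slots with mode in $A$ is a function of $\Gamma$. Let $n_A$ be its size. Bounding entropy by cross-entropy, we get
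$$
H(U[A]\mid\Gamma)\le\mathbb E[n_A]\log(8\,\mathsf{SNR})+\frac{\mathbb E\|U\|^2}{\mathsf{SNR}}\log e=\mathbb E[n_A]\log\mathsf{SNR}+O(n).
$$
This proves (P4). It also shows that the normalized entropies are bounded, so the required subsequence exists. ∎

## VII. The Two-User Case

*Proof of Theorem 1.* Let $g_1(j)=g_2(j)=j+1$ for $1\le j<k$, and let $g_1(k)=1$ and $g_2(k)=-1$. Extend both maps by $g_i(-j)=-g_i(j)$. Then (1) holds, and
$$
s\circ g_1=(s_2,\dots,s_k,s_1),\qquad s\circ g_2=(s_2,\dots,s_k,-s_1).
$$
Proposition 1 with $\Omega=\{\pm1\}^k$ achieves $3k+2$ with $2^{k+1}$ modes. By Proposition 2, no code achieves more.

Now take a profile supported on at most $M$ modes. Let $P$ be the Markov kernel that applies $g_1$ or $g_2$ with equal probability. It deletes the first coordinate and appends an independent uniform sign. Hence $\mu P^k$ is the uniform distribution.

Proposition 2 gives $\|\mu-\mu P\|\le250k\epsilon$. Markov kernels do not increase the total variation distance, so $\|\mu-\mu P^k\|\le250k^2\epsilon$. The support of $\mu$ has at most $M$ points. Evaluating both distributions on it yields
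$$
1-M2^{-k}\le250k^2\epsilon .\qquad∎
$$

*Proof of Corollary 1.* For the first part, make each stream a separate user, with its input as the source and its output as the destination. The scheme of Section IV codes the streams separately, so it still applies. Conversely, every code for this channel is a code for the two-user channel, with the same modes and the same sum rate.

For the second part, replace every input by a helper that hears a single-antenna source of the corresponding user. Replace every output by a helper that is heard by a single-antenna destination of that user. The new links have signal-to-noise ratio $\mathsf{SNR}^\beta$. There are $18k+4+2(5k+2)=28k+8$ helpers.

The multi-antenna terminals of Theorem 1 can simulate the new helpers and links with their own randomness. Thus, with $D=3k+2$,
$$
d_{\rm sum}(2^{k-1})\le D-\frac1{500k^2}.
$$
With unrestricted modes, first send each stream to its input helper, one at a time. Then run the scheme of Section IV. Finally let the output helpers decode and deliver their streams, one at a time. The three phases have relative durations $D/\beta$, $1$ and $D/\beta$. Hence
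$$
d_{\rm sum}(\infty)\ge\frac{D}{1+2D/\beta}\ge D-\frac{2D^2}{\beta}=D-\frac1{1000k^2}.\qquad∎
$$

*Proof of Corollary 2.* To each mode that is used for bit-pipes, associate the vector of its pipe rates and antenna powers. There are at most $(N+2)(N+3)$ pipes and at most $2N$ transmit antennas. So this vector has fewer than $(N+4)^2$ coordinates.

By Carathéodory's theorem, the time average of these vectors is a convex combination of at most $(N+4)^2$ of them. The same pipe rates are therefore obtained from at most $(N+4)^2$ modes, with the same total time and energy. The scheme's rates lie in $\mathscr C_M$ with $M=m+(N+4)^2\le2^{k-1}$, and Theorem 1 applies. ∎

## VIII. The Cognitive Case

We now prove Theorem 2. Let $\sigma$ be the cycle $j\mapsto j+1$ on $\{1,\dots,k\}$, and let $\tau$ be the transposition of 1 and 2. Take $g_1=\sigma$ and $g_2=\sigma^2\tau$, extended by $g_i(-j)=-g_i(j)$.

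The map $g_2$ sends $1$ to $4$, sends $2$ to $3$, and sends every other $j$ to $j+2$ modulo $k$. So (1) holds for $k\ge4$. The two maps generate $\sigma$ and $\tau$, and hence all permutations of the coordinates.

### A. Coding Scheme

Let $\Omega$ consist of the vectors with exactly $w$ or exactly $k-w$ positive entries. It satisfies the hypotheses of Proposition 1, and $2|\Omega|\le4\binom kw$. The fraction of its elements with $s_1=1$ and $s_2=-1$ is $w(k-w)/(k(k-1))$.

Propositions 1 and 2 therefore give $D_1=k+2$, $D_2=2k$ and $d_{\rm cog}(M)\ge\phi_k(M/4)$.

### B. Converse

Take a profile with $d_1=k+2$ and $d_2=2k$, supported on at most $M$ modes. Here $\epsilon=0$. By Proposition 2, $\mu$ is invariant under all permutations of the coordinates.

If the support of $\mu$ contains one vector with $w$ positive entries, it therefore contains all $\binom kw$ of them, with equal probabilities. This requires $\binom kw\le M$. Averaging over $w$ gives
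$$
\mu(s_1=1,\ s_2=-1)\le\phi_k(M). \tag{10}
$$

It remains to bound $d_3$ by this probability. By (P4), we may ignore modes of measure zero. By (4), exactly one helper of each reference stream transmits in every remaining mode.

Let $Y$ be the signal at destination 3, and let $O_1,O_2$ be the outputs of the first two reference streams. The other outputs of user 1 have total entropy at most $k$. Hence
$$
\mathsf H(O_1,O_2\mid W_3)\ge\mathsf I(W_1;O_1,O_2)\ge2 .
$$

We claim that $W_3$, $Y$, $O_1[L_1]$ and $O_2[T_1\cup L_{-2}]$ determine $O_1$ and $O_2$. The two missing parts are recovered by (P3) as follows.

- On $T_1$, the signal of $r_{-2}$ is either zero or determined by $O_2$. Then $Y$ and $W_3$ determine the signal of $r_1$, and hence $O_1$.
- On $L_1\cap T_{-2}$, helper $r_1$ is silent. Then $Y$ and $W_3$ determine the signal of $r_{-2}$, and hence $O_2$.

It follows that
$$
2\le\mathsf H(Y\mid W_3)+|L_1|+|T_1\cup L_{-2}|=\mathsf H(Y\mid W_3)+1+|L_1\cap L_{-2}|.
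$$
Therefore
$$
d_3=\mathsf I(W_3;Y)\le1-\mathsf H(Y\mid W_3)\le|L_1\cap L_{-2}|=\mu(s_1=1,\ s_2=-1).
$$
Together with (10), this proves Theorem 2. ∎

## Appendix: Proof of Lemma 1

The argument is that of [12], adapted to symmetric functions. Nonnegativity and submodularity give $\kappa(F\cup G)\le\kappa(F)+\kappa(G)$. Symmetry and submodularity give
$$
\kappa(F\cap G)+\kappa(F^c\cap G^c)\le\kappa(F)+\kappa(G). \tag{11}
$$
The complement of $F\triangle G$ is the union of the two sets on the left of (11). Hence
$$
\kappa(F\triangle G)\le\kappa(F)+\kappa(G). \tag{12}
$$

Let $G_j$ be uniformly distributed over the sets whose membership depends only on the first $j$ coordinates. Then $\kappa(G_0)=0$. We can write $G_j=(G'\cap E_j)\cup(G''\cap E_j^c)$, where $G'$ and $G''$ are distributed as $G_{j-1}$. The complement $G_{j-1}^c$ has that distribution too. By subadditivity and (11),
$$
\mathbb E\,\kappa(G_j)\le\mathbb E\left[\kappa(G_{j-1}\cap E_j)+\kappa(G_{j-1}^c\cap E_j^c)\right]\le\mathbb E\,\kappa(G_{j-1})+\kappa(E_j).
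$$
Thus $\mathbb E\,\kappa(G_k)\le\sum_j\kappa(E_j)$.

For any fixed $F$, both $G_k$ and $G_k\triangle F$ are uniformly random subsets of $\{\pm1\}^k$, and their symmetric difference is $F$. Taking expectations in (12) gives $\kappa(F)\le2\,\mathbb E\,\kappa(G_k)$. ∎
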